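\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{A Short Proof of Sub-linear Regret for\\
Approximate Thompson Sampling with Forced Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Phan, Abbasi-Yadkori and
Domke: for $\alpha\le0$, Thompson sampling with a vanishing rate of forced
exploration has sub-linear regret under any constant bound on the inference
error in $\alpha$-divergence. The original proof imports two posterior
concentration theorems. We replace both with one observation: by log-concavity,
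a posterior tail probability is at most a constant times a single likelihood
ratio. The proof consists of three elementary inequalities, keeps the original
assumptions, and also gives a finite-time bound.
\end{abstract}

\section{Introduction}

In a $k$-armed bandit, a learner repeatedly pulls one of $k$ arms and collects a
random reward from it. Thompson sampling pulls the arm that is best under a
random draw from the posterior. When the posterior is intractable, the draw has
to come from an approximation.

\citet{phan} asked what can be guaranteed if the approximation is only known to
lie within a constant $\alpha$-divergence of the posterior. Two counterexamples
(their Theorems 1 and 2) show that the regret can be linear. Their main
guarantee (their Theorem 3) is that, for $\alpha\le0$, forced exploration makes
the regret sub-linear. The difficult step is to show that the posterior
concentrates under adaptive sampling. For that step they cite \citet{russo} for
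exponential families and \citet{qin} for Gaussian models.

This paper proves the guarantee from first principles, including that step. We
keep the original numbering of the theorems and contribute the following.
\begin{itemize}
\item {\bf Three inequalities prove the theorem.} A shift of the posterior
density bounds its tail by one likelihood ratio (Lemma~\ref{lem:shift}). Each
round shrinks the expected square root of that ratio (Lemma~\ref{lem:root}).
The inequality $\log x\le x-1$ carries the bound over to the approximation
(Lemma~\ref{lem:transfer}). Both models are treated at once. We use no law of
large numbers, Borel--Cantelli lemma or martingale convergence theorem, and we
never estimate the posterior's normalizing constant. The proof is in
Appendix~\ref{apx:main}.
\item {\bf The same proof gives a rate.} Theorem~\ref{thm:main} bounds the
probability of a sub-optimal pull in every round, and allows ties between arms.
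An exploration rate of $1/\sqrt t$ gives problem-dependent regret $O(\sqrt T)$.
\end{itemize}
For completeness we also verify the two counterexamples, in a few lines each.
Their constructions are those of \citet{phan}.

\section{Background and Notations}

\subsection{The $k$-armed Bandit Problem}

The arms are described by an unknown vector $m^*\in\Omega\subseteq\mathbb R^k$.
In round $t\ge1$ the learner pulls arm $A_t$ and sees a reward $Y_t$. Given the
past and $A_t=i$, the reward has density $\ell(y|m_i^*)$ with respect to a fixed
measure $\nu$. These densities are positive on a common support, and different
parameter values give different reward distributions. Let $A^*(m)$ be the index
of the largest coordinate of $m$, with ties going to the smallest index. For a
prior $\Pi_0$ with density $\pi_0$, the frequentist and Bayesian regrets are
\[
\Regret(T,m^*)=\E\sum_{t=1}^T\Big(\max_i m_i^*-m^*_{A_t}\Big),
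\qquad
\mathrm{BayesRegret}(T)=\E_{M\sim\Pi_0}\Regret(T,M).
\]
Without a subscript, $\E$ and $\Prob$ refer to the bandit with parameter $m^*$.

\subsection{Thompson Sampling with Approximate Inference}

The posterior $\Pi_t$ at the start of round $t$ has density
\[
\pi_t(m)\propto\pi_0(m)L_t(m),\qquad L_t(m)=\prod_{u<t}\ell(Y_u|m_{A_u}).
\]
An inference method supplies an approximation $Q_t$. To \emph{sample from $Q_t$}
is to draw $\widehat m\sim Q_t$ and pull $A^*(\widehat m)$. We write
$\overline\Pi_t$ and $\overline Q_t$ for the distributions of $A^*$ under
$\Pi_t$ and $Q_t$. The history $H_{t-1}$ consists of the earlier pulls and
rewards, together with any internal randomness used to build $Q_1,\dots,Q_t$.

\subsection{The Alpha Divergence}

For distributions $\Pi$ and $Q$ with densities $\pi$ and $q$ with respect to a
common measure, set
\[
D_\alpha(\Pi,Q)=\frac{\int\pi^\alpha q^{1-\alpha}-1}{\alpha(\alpha-1)}
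\qquad(\alpha\ne0,1).
\]
The remaining cases are $D_0(\Pi,Q)=\KL(Q,\Pi)=\int q\log(q/\pi)$ and
$D_1(\Pi,Q)=\KL(\Pi,Q)$. For $\alpha\le0$, points with $q=0$ contribute nothing
to the integral, and the divergence is infinite if $Q(\pi=0)>0$.

\subsection{Problem Statement}

Suppose the divergence between the posterior and its approximation stays below a
constant $\epsilon$. We want to determine whether the regret is $o(T)$, without
appealing to any theorem on posterior concentration.

\section{Motivating Example}
\label{sec:example}

The idea of the proof can be seen on one Gaussian arm.

{\bf Example.} Suppose the arm has rewards $\mathrm{Norm}(\theta,\sigma^2)$ and a
Gaussian prior that is independent of the other arms. Let $w$ be its posterior
density and let $\delta>0$. The ratio $w(x)/w(x-\delta)$ decreases in $x$, so
\[
\int_{\theta+\delta}^\infty w(x)\,dx
\le\frac{w(\theta+\delta)}{w(\theta)}\int_{\theta+\delta}^\infty w(x-\delta)\,dx
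\le\frac{w(\theta+\delta)}{w(\theta)}.
\]
The normalizing constant cancels on the right. What remains is a fixed prior
ratio times the likelihood ratio of $\theta+\delta$ against the true value
$\theta$. Each pull of the arm multiplies the square root of this ratio by a
factor with conditional mean $e^{-\delta^2/(8\sigma^2)}<1$. Pulls of other arms
leave it unchanged, however many there are.

The displayed bound uses only the log-concavity of $w$. If the prior is
multiplied by a function lying between two positive constants, the bound loses
only a constant factor. This is why the argument also covers exponential
families with correlated, discontinuous priors.

\section{Regret Analysis When $\alpha>0$}

The first counterexample shows that the main theorem cannot extend to positive
$\alpha$.

\begin{theorem}[Frequentist Regret; \citealp{phan}]
\label{thm:over}
Take $\alpha>0$, $\epsilon>0$, two arms with $m_1^*>m_2^*$, and a prior with
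$\Pi_0(M_2>M_1)>0$. There are a constant $\eta>0$ and a deterministic map $f$,
depending only on $\alpha$ and $\epsilon$, such that $Q_t=f(\Pi_t)$ satisfies,
for every $t$,
\begin{enumerate}[nosep]
\item $\overline Q_t(2)\ge\eta$;
\item $D_\alpha(\Pi_t,Q_t)<\epsilon$.
\end{enumerate}
Any policy that samples from $Q_t$ in $T/10$ of the rounds thus has regret at
least $\eta(m_1^*-m_2^*)T/10$.
\end{theorem}

\begin{corollary}[Bayesian Regret]
\label{cor:over}
If also $\Pi_0(M_1>M_2)>0$, such a policy has linear Bayesian regret.
\end{corollary}

The map mixes the posterior with its restriction to the region where arm $2$ is
better. See Appendix~\ref{apx:over}.

\section{Regret Analysis When $\alpha<1$}

The second counterexample shows that forced exploration cannot be omitted in
general.

\begin{theorem}[Frequentist Regret; \citealp{phan}]
\label{thm:under}
Take $\alpha<1$, two arms with $m_1^*>m_2^*$, and a prior under which $M_1-M_2$
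is independent of $M_2$ and $z=\Pi_0(M_2>M_1)>0$. There is a deterministic map
$f$ such that $Q_t=f(\Pi_t)$ satisfies, for every $t$,
\begin{enumerate}[nosep]
\item $\overline Q_t(2)=1$;
\item if only arm $2$ was pulled before round $t$, then $D_\alpha(\Pi_t,Q_t)$
equals $\frac{1-z^\alpha}{\alpha(1-\alpha)}$, or $\log(1/z)$ when $\alpha=0$.
\end{enumerate}
This value is finite for every $z\in(0,1]$, and is below any given $\epsilon>0$
when $z$ is close to $1$. Always sampling from $Q_t$ gives regret
$(m_1^*-m_2^*)T$.
\end{theorem}

\begin{corollary}[Bayesian Regret]
\label{cor:under}
If also $\Pi_0(M_1>M_2)>0$, this policy has linear Bayesian regret.
\end{corollary}

Here the map discards the region where arm $1$ is better. See
Appendix~\ref{apx:under}.

\subsection{Sub-linear Regret for $\alpha\le0$}

We now come to the main theorem. \citet{phan} state it under either of two
assumptions, taken from \citet{russo} and \citet{qin} respectively.

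\begin{assumption}
\label{as:exp}
The rewards come from a canonical exponential family
$\ell(y|x)=b(y)\exp(xS(y)-\Lambda(x))$, where $\Lambda$ is twice differentiable
and $\Lambda'$ is bounded on the parameter range. The set $\Omega$ is a product
of bounded open intervals, on which $\pi_0$ is bounded away from $0$ and
$\infty$.
\end{assumption}

\begin{assumption}
\label{as:gauss}
The prior is a product of Gaussian densities on $\Omega=\mathbb R^k$, and
$\ell(\cdot|x)$ is the density of $\mathrm{Norm}(x,\sigma^2)$ for a known
$\sigma$.
\end{assumption}

In both cases $\Omega$ is a product of open intervals and $\ell(y|x)$ is
log-concave in $x$, since a log-partition function is convex. Also, for some
constant $\kappa$,
\begin{equation}
\label{eq:prior}
g\le\pi_0\le\kappa g\ \text{ on }\Omega,\qquad
g(m)=\prod_{i=1}^k g_i(m_i),\qquad
\text{each $g_i$ positive and log-concave.}
\end{equation}
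Under Assumption~\ref{as:exp}, take $g$ to be the constant $\inf\pi_0$ and
$\kappa=\sup\pi_0/\inf\pi_0$. Under Assumption~\ref{as:gauss}, take $g=\pi_0$ and
$\kappa=1$. The frequentist proof uses nothing else from the two assumptions.

\begin{theorem}[Bayesian and Frequentist Regret]
\label{thm:main}
Suppose Assumption~\ref{as:exp} or~\ref{as:gauss} holds, with any number of arms
$k$. Fix $\alpha\le0$, $\epsilon>0$ and numbers $p_t\in[0,1]$, and put
$s_t=\sum_{u<t}p_u$. In round $t$, let the learner
\begin{itemize}[nosep]
\item pull a uniformly random arm with probability $p_t$;
\item otherwise sample from any $Q_t$ with
$D_\alpha(\overline\Pi_t,\overline Q_t)<\epsilon$.
\end{itemize}
For every $m^*\in\Omega$ there are constants $C,c>0$, depending only on $m^*$,
the prior and the reward family, such that for all $t\ge1$,
\begin{equation}
\label{eq:main}
\Prob(A_t\text{ is sub-optimal})\le p_t+\frac{(1-\alpha)\epsilon+C}{1+c\,s_t}.
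\end{equation}
If $p_t\to0$ and $\sum_t p_t=\infty$, then $\Regret(T,m^*)=o(T)$ for every
$m^*\in\Omega$, and $\mathrm{BayesRegret}(T)=o(T)$. All of this also holds if the
constraint is replaced by $D_\alpha(\Pi_t,Q_t)<\epsilon$.
\end{theorem}

The $o(T)$ conclusions are Theorem 3 of \citet{phan}. The bound~\eqref{eq:main}
is a by-product of our proof, which is given in Appendix~\ref{apx:main}.

Like \citet{phan}, we measure regret on the scale of $m$. If $m_i$ is read as a
natural parameter and the mean reward is a strictly increasing function of it,
the sub-optimal arms are the same. The frequentist conclusion then holds on the
scale of the means as well. So does the Bayesian one, provided that the largest
gap between means is integrable under the prior.

{\bf Application.} For $p_t=1/\sqrt t$ we have $s_t\ge\sqrt{t-1}$. Summing
\eqref{eq:main} gives $\Regret(T,m^*)=O(\sqrt T)$ for any fixed $\epsilon$, with
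a constant that depends on $m^*$. This includes the case $\alpha=0$, the
divergence minimized by variational inference.

\section{Related Work}

The closest work is the original proof of \citet{phan}. It quotes almost sure
posterior concentration from \citet{russo} and \citet{qin}. It then shows that
$\overline Q_t$ concentrates, by a contradiction argument along nested
subsequences, and averages over time. A further lemma converts divergences on
parameters into divergences on arms. Our Lemmas~\ref{lem:shift}
and~\ref{lem:root} replace the two quoted theorems, and Lemma~\ref{lem:transfer}
replaces the subsequence argument and the conversion. The quoted theorems also
apply to sampling rules without forced exploration. Theorem~\ref{thm:main} does
not need that generality, and we do not reprove it.

Other routes to posterior concentration in exponential family bandits aim at
sharper conclusions and take more work. \citet{korda} treat the Jeffreys prior.
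They control the empirical sufficient statistic and then estimate the numerator
and denominator of Bayes' formula separately. \citet{du} prove a Bernstein--von
Mises theorem for continuous prior densities. Like us, they use the factorization
of the likelihood and its log-concavity, but they also need a local expansion and
the law of the iterated logarithm. Neither result, as stated, covers all the
priors in Assumption~\ref{as:exp}.

\citet{huang} obtain logarithmic regret in Bernoulli bandits with constant
inference error, using a different algorithm and bounds on two divergences. Their
quantile-shift theorem plays the role of our Lemma~\ref{lem:transfer} for orders
outside $[0,1]$.

Each of our ingredients is classical. The shift in Lemma~\ref{lem:shift} is the
reason that log-concave densities have increasing hazard rates
\citep[see][]{bagnoli}. Square roots of likelihood ratios go back at least to
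\citet{kakutani}, and were used for Bayesian consistency by \citet{walker}.
\citet{jaiswal} handle adaptively sampled likelihood ratios by the tower
property in their analysis of fractional posteriors. Lemma~\ref{lem:transfer}
combines the entropy inequality of \citet{dv} with the standard comparison of
KL and R\'enyi divergences. What we add is their combination, and in particular
the use of the shift to reduce posterior concentration to $2k$ fixed likelihood
ratios.

\section{Conclusion}

Under either assumption, the posterior probability of a wrong best arm is
controlled by the likelihood ratios of $2k$ fixed neighbors of $m^*$. Forced
exploration makes these ratios small. When $\alpha\le0$, an approximation at
bounded divergence cannot give much mass to an event that the posterior has
nearly excluded. These facts give the whole theorem, with a rate.

\appendix

\section{Proof of Theorem~\ref{thm:over} and Corollary~\ref{cor:over}}
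\label{apx:over}

Let $W=\{m:m_2>m_1\}$. Since $\Pi_0(W)>0$ and $L_t>0$, we have $\Pi_t(W)>0$. For
$\eta\in(0,1)$ set
\[
Q_t=(1-\eta)\Pi_t+\eta\,\Pi_t(\cdot\,|\,W).
\]
Then $\overline Q_t(2)\ge\eta$, and the density of $Q_t$ satisfies
$q_t\ge(1-\eta)\pi_t$. Put $\psi(x)=\frac{x^{\alpha-1}-1}{\alpha(\alpha-1)}$, or
$\psi(x)=\log x$ if $\alpha=1$. As $\psi'(x)=x^{\alpha-2}/\alpha>0$,
\[
D_\alpha(\Pi_t,Q_t)=\int_{\{\pi_t>0\}}\pi_t\,\psi(\pi_t/q_t)
\le\psi\Big(\frac1{1-\eta}\Big).
\]
This is below $\epsilon$ for small $\eta$, because $\psi(1)=0$. For any $m^*$,
each sample from $Q_t$ costs at least $\eta(m_1^*-m_2^*)^+$ in expectation, and
no round has negative regret. This proves the theorem. The corollary follows by
averaging over the prior, since $\E_{\Pi_0}(M_1-M_2)^+>0$. \qed

\section{Proof of Theorem~\ref{thm:under} and Corollary~\ref{cor:under}}
\label{apx:under}

With $W$ as above, set $Q_t=\Pi_t(\cdot\,|\,W)$, so that $\overline Q_t(2)=1$.
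Fix a history in which only arm $2$ was pulled. Then $L_t(M)$ is a function of
$M_2$, so under the prior it is independent of the event $\{M_1-M_2<0\}$. Hence
\[
\Pi_t(W)=\frac{\E_{\Pi_0}[\mathbf 1_W(M)L_t(M)]}{\E_{\Pi_0}L_t(M)}=z,
\qquad q_t=\frac{\pi_t\mathbf 1_W}{z}.
\]
It follows that $\int\pi_t^\alpha q_t^{1-\alpha}=z^\alpha$ and
$\KL(Q_t,\Pi_t)=\log(1/z)$, which gives the stated divergences. For any $m^*$,
always sampling from $Q_t$ has regret $(m_1^*-m_2^*)^+T$. Averaging over the
prior gives the corollary. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

Fix $m^*\in\Omega$ and let $B=\{j:m_j^*<\max_i m_i^*\}$ be the set of
sub-optimal arms. Let $e_1,\dots,e_k$ be the coordinate vectors. Choose
$\delta>0$ so small that all the points $m^*\pm\delta e_i$ lie in $\Omega$, and
$m_j^*+2\delta\le\max_i m_i^*$ for all $j\in B$. For each of the $2k$ vectors
$v=\pm\delta e_i$ define, with the matching sign,
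\[
E_v=\{m\in\Omega:\pm(m_i-m_i^*)\ge\delta\},\qquad
R_t^v=\frac{L_t(m^*+v)}{L_t(m^*)}.
\]
The argument has three steps.
\begin{itemize}[nosep]
\item Lemma~\ref{lem:shift} bounds the posterior mass of $E_v$ in terms of
$R_t^v$.
\item Lemma~\ref{lem:root} shows that exploration makes $R_t^v$ small.
\item Lemma~\ref{lem:transfer} passes from the posterior to the approximation.
\end{itemize}

\begin{lemma}
\label{lem:shift}
$\Pi_t(E_v)\le K_vR_t^v$, where $K_v=\kappa\,g(m^*+v)/g(m^*)$.
\end{lemma}

\begin{lemma}
\label{lem:root}
$\E\sqrt{R_t^v}\le e^{-h_vs_t/k}$, where
$h_v=1-\int\sqrt{\ell(y|m_i^*\pm\delta)\,\ell(y|m_i^*)}\,d\nu(y)>0$.
\end{lemma}

\begin{lemma}
\label{lem:transfer}
Let $\Pi$ and $Q$ be distributions on any space, with
$D_\alpha(\Pi,Q)\le\epsilon$ for some $\alpha\le0$. For every event $G$ and every
$\lambda>0$,
\[
\lambda\,Q(G)\le(1-\alpha)\epsilon+e^\lambda\,\Pi(G).
\]
\end{lemma}

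\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m\in\Omega$ lies in none of the sets $E_v$, then $|m_i-m_i^*|<\delta$ for all
$i$, so $A^*(m)\notin B$. A probability is at most its square root, so
Lemmas~\ref{lem:shift} and~\ref{lem:root} give
\[
\E\,\overline\Pi_t(B)\le\sum_v\E\sqrt{\Pi_t(E_v)}\le C_0e^{-cs_t},
\qquad C_0=\sum_v\sqrt{K_v},\quad c=\min_v\frac{h_v}{k}.
\]
Apply Lemma~\ref{lem:transfer} to $\overline\Pi_t$, $\overline Q_t$ and $G=B$,
with $\lambda=1+cs_t$. (If the constraint is on $D_\alpha(\Pi_t,Q_t)$, apply it
to $\Pi_t$, $Q_t$ and $G=\{m:A^*(m)\in B\}$.) Taking expectations,
\[
(1+cs_t)\,\E\,\overline Q_t(B)\le(1-\alpha)\epsilon+eC_0.
\]
Since $\Prob(A_t\in B)\le p_t+\E\,\overline Q_t(B)$, this proves~\eqref{eq:main}
with $C=eC_0$.

Now suppose $p_t\to0$ and $s_t\to\infty$, so that $\Prob(A_t\in B)\to0$. With
$\Delta(m)=\max_i m_i-\min_i m_i$,
\[
0\le\frac{\Regret(T,m^*)}{T}
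\le\frac{\Delta(m^*)}{T}\sum_{t=1}^T\Prob(A_t\in B)\longrightarrow0.
\]
This holds at every $m^*\in\Omega$, and the ratio is always at most
$\Delta(m^*)$. The function $\Delta$ is integrable under $\Pi_0$, which either
has bounded support or is Gaussian. Dominated convergence gives
$\mathrm{BayesRegret}(T)/T\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}

Let $F=gL_t$. Then $\log F(m)=\sum_j\phi_j(m_j)$ with each $\phi_j$ concave. Take
$m\in E_v$, so that $m_i=m_i^*\pm r$ with $r\ge\delta$. The $i$th coordinate of
$m-v$ lies between $m_i^*$ and $m_i$, so $m-v\in\Omega$. The function
$x\mapsto\phi_i(m_i^*\pm x)$ is concave, so its increment over $[r-\delta,r]$ is
at most its increment over $[0,\delta]$. That is,
\[
\frac{F(m)}{F(m-v)}\le\frac{F(m^*+v)}{F(m^*)}=\frac{g(m^*+v)}{g(m^*)}\,R_t^v.
\]
By~\eqref{eq:prior} we have $F\le\pi_0L_t\le\kappa F$, and hence
$\pi_t(m)\le K_vR_t^v\,\pi_t(m-v)$. Integrate over $m\in E_v$ and use
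$\int_{E_v}\pi_t(m-v)\,dm\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:root}}

We have
$h_v=\frac12\int\big(\sqrt{\ell(y|m_i^*\pm\delta)}-\sqrt{\ell(y|m_i^*)}\big)^2d\nu(y)$,
which is positive because the two reward distributions differ. The quotient
$R_{t+1}^v/R_t^v$ equals $\ell(Y_t|m_i^*\pm\delta)/\ell(Y_t|m_i^*)$ if $A_t=i$,
and equals $1$ otherwise. Given $H_{t-1}$ and $A_t=i$, its square root has mean
$1-h_v$. Forced exploration ensures $\Prob(A_t=i\,|\,H_{t-1})\ge p_t/k$, so
\[
\E\Big[\sqrt{R_{t+1}^v}\,\Big|\,H_{t-1}\Big]
=\big(1-h_v\,\Prob(A_t=i\,|\,H_{t-1})\big)\sqrt{R_t^v}
\le e^{-h_vp_t/k}\sqrt{R_t^v}.
\]
Take expectations and iterate from $R_1^v=1$. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

All integrals are over $\{q>0\}$, where $\pi>0$ almost everywhere because the
divergence is finite. We use $\log x\le x-1$ twice. First, for $\alpha<0$,
\[
-\alpha\,\KL(Q,\Pi)=\int q\log\big[(\pi/q)^{\alpha}\big]
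\le\int\pi^\alpha q^{1-\alpha}-1=-\alpha(1-\alpha)D_\alpha(\Pi,Q).
\]
Thus $\KL(Q,\Pi)\le(1-\alpha)\epsilon$, and for $\alpha=0$ this is the
hypothesis. Second,
\[
\lambda\,Q(G)-\KL(Q,\Pi)=\int q\log\frac{e^{\lambda\mathbf 1_G}\,\pi}{q}
\le\int e^{\lambda\mathbf 1_G}\,\pi-1\le e^\lambda\,\Pi(G).
\]
Adding the bound on $\KL(Q,\Pi)$ proves the lemma. \qed

\end{document}
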